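# A Short Convergence Proof for Pseudo-perturbation-based Broadcast Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the convergence theorem of Ito, Kamal, Yoshimura, and Azuma for the pseudo-perturbation-based broadcast control (PBC) law. The proof sums one inequality that holds on every sample path and then takes one expectation. It uses no martingale, limiting differential equation, or separate boundedness lemma. The objective function only has to be nonnegative and coercive with a Lipschitz gradient. The positive gains only have to satisfy $a(t)\to0$, $\sum a(t)=\infty$, and $\sum a(t)c(t)^2<\infty$. Under these assumptions, which are weaker than the original ones, the state converges with probability 1 to a compact connected set of stationary points. This set is a single point if the stationary points are isolated. A planar example shows that the original assumptions alone do not imply convergence to a single point, so the original theorem must be read as convergence to a set.

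**Keywords:** Broadcast control; Multi-agent systems; Almost sure convergence; Random finite differences.

## 1 Introduction

Coordination tasks for multi-agent systems, such as coverage and rendezvous, can often be expressed as the minimization of one function of all the agents' states. Broadcast control (BC) [2] carries out this minimization with a single signal common to all agents. It estimates the gradient from random motions, following simultaneous perturbation stochastic approximation [3]. The PBC law of Ito et al. [1] replaces each physical random motion with $K$ virtual ones. The main theorem of [1], titled "Convergence of the PBC law", asserts that the state converges to a solution of the stationarity equation with probability 1.

The proof in [1] reduces this theorem to two lemmas from [2], and through them to the ordinary differential equation (ODE) method [4]. More direct arguments are available for stochastic gradient methods. The analysis of Bertsekas and Tsitsiklis [5] was shortened by Orabona [6], and this line of work was continued by Liu and Yuan [7] and by Li and Milzarek [8]. These papers do not treat the PBC law, but they offer the shortest general route known to us. That route still needs martingale convergence and a lemma that excludes oscillation of the gradient norm.

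This paper gives a proof that needs none of these tools (Table 1). It also removes three original assumptions: the condition on the gradient flow, $c(t)\to0$, and $\sum(a(t)/c(t))^2<\infty$.

**Table 1.** Tools used by the three routes.

| Route | Bound on the state or objective | Treatment of randomness | Passage to the limit |
|---|---|---|---|
| [1, 2] | Separate lemma | Square integrable martingale | ODE method |
| [6–8] | Supermartingale theorem | Martingale convergence | Oscillation lemma |
| This paper | Telescoping sum | Expectation of the same sum | Second telescoping sum |

Two ingredients come from earlier work. The closest is the pathwise quasi-descent inequality of Kozak et al. [10, Proposition 4.3 and Remark 4.6], proven for orthogonal directions in a study of convex and Polyak–Łojasiewicz objectives. For $K=1$, our Lemma 1 is their inequality with one extra term retained. The idea of tracking the squared gradient norm as a second Lyapunov function appears in Bottou [11], where it is combined with quasi-martingale convergence. What is added here is a short derivation for arbitrary, non-orthogonal sign vectors, and the observation that the retained term makes Bottou's step a deterministic one-line estimate.

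Section 2 reviews the PBC law and its convergence theorem. Section 3 presents the main result, Section 4 gives the planar example, and Section 5 concludes. The whole convergence proof is contained in Appendices A and B.

**Notation:** The Euclidean norm is $\|\cdot\|$, the gradient of $J$ is $\partial_xJ$, and the expectation is $\mathrm E[\cdot]$. For quantities indexed by $k\in\{1,\dots,K\}$, we write $\langle y_k\rangle:=\frac1K\sum_{k=1}^Ky_k$. A sequence converges to a set if its distance from that set tends to zero.

## 2 Problem setting via review of the PBC

This section fixes the system, states the theorem to be proven, and identifies the costly parts of its existing proof.

### 2.1 Target systems

Consider $N$ agents in $\mathbb R^n$ with collective state $x(t)\in\mathbb R^d$, where $d:=nN$. An initial state $x(0)$, an objective function $J:\mathbb R^d\to\mathbb R$, an integer $K\ge1$, and deterministic gains $a(t)$ and $c(t)$ are given.

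At time $t$, the agents draw $\sigma^{(1)}(t),\dots,\sigma^{(K)}(t)\in\{-1,1\}^d$. All components, over all $k$ and $t$, are independent fair signs. The supervisor broadcasts the $K$ numbers
$$
\nu^{(k)}(t):=J\big(x(t)+c(t)\sigma^{(k)}(t)\big)-J(x(t)).
$$
A sign vector is its own element-wise inverse, so the closed loop of [1] is
$$
x(t+1)=x(t)+u(t),\qquad
u(t)=-a(t)\Big\langle\frac{\nu^{(k)}(t)}{c(t)}\,\sigma^{(k)}(t)\Big\rangle. \tag{1}
$$
The stationary set is denoted by $\mathbb S:=\{x:\partial_xJ(x)=0\}$.

### 2.2 Review of the convergence theorem

The assumptions in [1, Section 3.2] are the following.

- **(c1)** $J(x)=\rho(\|x\|)J_{\rm obj}(x)+(1-\rho(\|x\|))x^{\rm T}x$, where $\rho=1$ on $[0,l_1]$ and $\rho=0$ on $[l_2,\infty)$. Both $J$ and $J_{\rm obj}$ are nonnegative and $C^2$, and $\mathbb S$ is nonempty.
- **(c2)** Every compact connected internally chain transitive invariant set of $\dot z=-\partial_zJ(z)$ lies in $\mathbb S$, and this system has an asymptotically stable equilibrium.
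- **(c3')** The gains are positive and tend to zero, with $\sum a(t)=\infty$, $\sum(a(t)/c(t))^2<\infty$, and $\sum a(t)c(t)^2<\infty$.

An invariant set is internally chain transitive if any two of its points can be joined within it by finitely many arbitrarily long pieces of trajectory, separated by arbitrarily small jumps.

The conclusion in [1] is that, with probability 1, $x(t)$ converges to a "(possibly sample-path-dependent) solution" of $\partial_xJ(x)=0$. The limit theorem of the ODE method [4, Chapter 2] gives convergence to a sample-path-dependent compact connected internally chain transitive invariant *set*, and (c2) places that set in $\mathbb S$. The task is therefore as follows.

**Main problem:** Under (c1), (c2), and (c3'), prove for every $K\ge1$ that, with probability 1, $x(t)$ converges to a compact connected internally chain transitive invariant subset of $\mathbb S$.

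The wording of [1] could also be read as asserting convergence to one point. Section 4 shows that this reading is false in general.

### 2.3 Drawbacks of the existing proof

The existing proof splits the input into a gradient step, a zero-mean noise, and a bias. The noise then needs martingale theory. Boundedness of the state must be established beforehand by another argument. Finally, the limit is identified through the gradient flow, which is why (c2) is assumed. The next section avoids the splitting altogether.

## 3 Proposed proof: descent on every sample path

Section 3.1 explains the idea, and Section 3.2 states the results.

### 3.1 Overview of the proof

Write $g(t):=\partial_xJ(x(t))$. Along a direction $\sigma$, the law (1) moves against the measured slope of $J$, which is close to the true slope $g(t)^{\rm T}\sigma$. Hence $J$ decreases up to a small error, whichever signs are drawn. Summing these decreases bounds the state and gives
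$$
\sum_t\frac{\|u(t)\|^2}{a(t)}<\infty,\qquad \sum_ta(t)\|g(t)\|^2<\infty .
$$
Randomness is used only for the second series, which is finite with probability 1. Together, the two series bound the total increase of $\|g(t)\|^2$, and this forces $g(t)\to0$.

### 3.2 Theoretical analysis: descent and convergence

Only the following conditions are used.

- **(h1)** $J$ is nonnegative and differentiable, $\partial_xJ$ is Lipschitz with constant $L>0$, and $J(x)\to\infty$ as $\|x\|\to\infty$.
- **(h2)** The gains are positive, $a(t)\to0$, $\sum a(t)=\infty$, and $\sum a(t)c(t)^2<\infty$.

**Lemma 1 (Descent on every sample path).** *Suppose that (h1) holds, $c(t)>0$, and $0<a(t)\le1/(2Ld)$. Let $p_k(t):=g(t)^{\rm T}\sigma^{(k)}(t)$. For every choice of the signs,*
$$
J(x(t+1))+\frac{a(t)}2\langle p_k(t)^2\rangle+\frac{\|u(t)\|^2}{4d\,a(t)}
\le J(x(t))+\frac{L^2d^2}{8}a(t)c(t)^2. \tag{2}
$$

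*Proof.* See Appendix A.

**Theorem 1 (Convergence to the stationary set).** *Suppose that (h1) and (h2) hold. For any $K\ge1$ and any $x(0)$, let $\Omega$ be the set of accumulation points of the sequence (1).*

1. *On every sample path, $\Omega$ is nonempty, compact, and connected, and $x(t)$ converges to $\Omega$.*
2. *With probability 1, $\partial_xJ(x(t))\to0$, and hence $\Omega\subset\mathbb S$.*

*Proof.* See Appendix B.

**Remark 1.** Theorem 1 solves the main problem. Under (c1), $J(x)=x^{\rm T}x$ outside a ball, so $J$ is coercive and its continuous Hessian is bounded. Thus (c1) implies (h1), and (c3') contains (h2). When $\Omega\subset\mathbb S$, the set $\Omega$ consists of equilibria and is therefore invariant. It is also internally chain transitive, because any two points of a connected set can be joined within it by finitely many arbitrarily small jumps.

**Remark 2.** Suppose in addition that every connected component of $\mathbb S$ is a single point, as happens when the stationary points are isolated. Then Theorem 1 gives convergence to one stationary point with probability 1.

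**Remark 3.** For the gains $a(t)=a_0(t+t_v)^{-a_p}$ and $c(t)=c_0(t+t_v)^{-c_p}$ of [1], with $a_0,c_0,t_v>0$, it suffices that $0<a_p\le1$ and $a_p+2c_p>1$. The restriction $2a_p-2c_p>1$ can be dropped.

## 4 Example

This section shows that the set $\Omega$ cannot be replaced by a point, even under all the assumptions of [1]. It plays no part in the proof of Theorem 1.

### 4.1 Settings

Let $d=2$, let $(r,\theta)$ be polar coordinates, and put $v:=r-1$. Define
$$
J_{\rm obj}(x):=
\begin{cases}
r^2(1-r^2)^4 & (r\le1),\\[2pt]
v^4\exp\big(7\sin(\theta+\ln v)\big) & (r>1).
\end{cases} \tag{3}
$$
Form $J$ as in (c1), with $l_1=2$, $l_2=3$, and a smooth $\rho$ taking values in $[0,1]$. With $L$ a Lipschitz constant of $\partial_xJ$ and $\delta\in(0,1)$, set
$$
a(t)=\frac1{72L(t+2)},\qquad c(t)=\frac{\delta}{(t+1)^{1/3}},\qquad x(0)=[1+\delta,\,0]^{\rm T}. \tag{4}
$$

The function (3) is a variant of the "Mexican hat" known from gradient flows [12]. Besançon and Le [13] use a variant with the same logarithmic spiral to show that the iterates of gradient descent and AdaGrad can fail to converge.

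### 4.2 Failure of convergence to a point

**Proposition 1 (No stationary limit).** *The setting (3), (4) satisfies (c1), (c2), and (c3'). If $\delta$ is sufficiently small, then for every $K\ge1$ there is no sample path on which $x(t)$ converges to a point of $\mathbb S$.*

*Proof.* See Appendix C.

**Remark 4.** To approach one point of the unit circle, the state would have to climb over the spiral ridge of (3) infinitely often. Lemma 1 forbids this.

## 5 Conclusion

This paper derived the convergence theorem of the PBC law from the single inequality of Lemma 1. Theorem 1 gives convergence with probability 1 to a compact connected set of stationary points, under conditions (h1) and (h2) that are weaker than the original ones. Proposition 1 shows that convergence to a single point needs a further assumption, such as the one in Remark 2.

As in [1], the supervisor is assumed to evaluate $J$ exactly. Noisy evaluations are not covered by this proof.

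## Appendix A. Proof of Lemma 1

Integrating the Lipschitz gradient along a segment gives
$$
|J(x+y)-J(x)-\partial_xJ(x)^{\rm T}y|\le\tfrac L2\|y\|^2. \tag{A.1}
$$
Omit the argument $t$ and let $q_k:=\nu^{(k)}/c$, so that $u=-a\langle q_k\sigma^{(k)}\rangle$. Since $\|\sigma^{(k)}\|^2=d$, (A.1) with $y=c\sigma^{(k)}$ and the convexity of $\|\cdot\|^2$ give, respectively,
$$
|q_k-p_k|\le\tfrac12Ldc,\qquad \|u\|^2\le a^2d\,\langle q_k^2\rangle .
$$
Therefore,
$$
g^{\rm T}u=-a\langle p_kq_k\rangle
=\frac a2\big\langle(q_k-p_k)^2-p_k^2-q_k^2\big\rangle
\le\frac{L^2d^2}8ac^2-\frac a2\langle p_k^2\rangle-\frac{\|u\|^2}{2da}.
$$
By (A.1) and $L\le1/(2da)$, we also have $J(x+u)\le J(x)+g^{\rm T}u+\|u\|^2/(4da)$. Combining the two inequalities gives (2). ∎

## Appendix B. Proof of Theorem 1

Choose $T$ such that $a(t)\le1/(2Ld)$ for all $t\ge T$. The state $x(T)$ takes finitely many values, so
$$
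B:=\max J(x(T))+\frac{L^2d^2}8\sum_{t\ge T}a(t)c(t)^2
$$
is a finite deterministic constant. Summing (2) and using $J\ge0$ gives, on every sample path,
$$
\sup_{t\ge T}J(x(t))\le B,\qquad
\sum_{t\ge T}\frac{\|u(t)\|^2}{a(t)}\le4dB,\qquad
\sum_{t\ge T}a(t)\langle p_k(t)^2\rangle\le2B. \tag{B.1}
$$

*Statement 1.* By the first bound and coercivity, $x(t)$ is bounded. Hence $\Omega$ is nonempty and compact, and $x(t)$ converges to it. By the second bound, $u(t)\to0$.

Suppose that $\Omega$ splits into two nonempty compact sets at distance $3\varepsilon>0$. For large $t$, the state is within $\varepsilon$ of one of them and its steps are shorter than $\varepsilon$. It therefore stays near the same set and cannot accumulate on the other, a contradiction. Thus $\Omega$ is connected.

*Statement 2.* The vector $\sigma^{(k)}(t)$ is independent of $g(t)$, and $\mathrm E[\sigma^{(k)}(t)\sigma^{(k)}(t)^{\rm T}]=I$. Hence $\mathrm E[p_k(t)^2]=\mathrm E[\|g(t)\|^2]$. All terms in the third bound of (B.1) are nonnegative, so its expectation gives
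$$
\mathrm E\Big[\sum_{t\ge T}a(t)\|g(t)\|^2\Big]\le2B .
$$
This series is therefore finite with probability 1. Fix a sample path on which it is finite. Since $\sum a(t)=\infty$, we have $\liminf_{t\to\infty}\|g(t)\|=0$.

Square the inequality $\|g(t+1)\|\le\|g(t)\|+L\|u(t)\|$ and use $2L\|g\|\|u\|\le a\|g\|^2+L^2\|u\|^2/a$ to obtain
$$
\|g(t+1)\|^2-\|g(t)\|^2\le a(t)\|g(t)\|^2+L^2(1+a(t))\frac{\|u(t)\|^2}{a(t)}=:w(t).
$$
The series $\sum w(t)$ converges, by the choice of the path and the second bound of (B.1). For every $s\ge T$, telescoping gives
$$
\limsup_{t\to\infty}\|g(t)\|^2\le\|g(s)\|^2+\sum_{t\ge s}w(t).
$$
The right-hand side has lower limit $0$ as $s\to\infty$. Hence $g(t)\to0$, and $\Omega\subset\mathbb S$ by the continuity of $\partial_xJ$. ∎

## Appendix C. Proof of Proposition 1

*Verification of the conditions.* Both branches of (3) are smooth away from the unit circle. Near that circle, their derivatives of order $j\le3$ are $O(|v|^{4-j})$. Thus $J_{\rm obj}$ and $J$ are $C^3$, their gradients vanish on the circle, and (c1) holds. Condition (c3') holds because $a(t)$, $(a(t)/c(t))^2$, and $a(t)c(t)^2$ have orders $t^{-1}$, $t^{-4/3}$, and $t^{-5/3}$, and $c(t)\to0$.

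The origin is stationary with Hessian $2I$, so it is asymptotically stable. For the rest of (c2), we use two published results.

- By the Morse–Sard theorem, the critical values of a $C^2$ function $\mathbb R^2\to\mathbb R$ form a null set.
- Let $\Lambda$ be a compact invariant set of a flow. Let $V$ be continuous, constant along trajectories in $\Lambda$, and strictly decreasing along all other trajectories. If $V(\Lambda)$ has empty interior, then every compact internally chain transitive set lies in $\Lambda$ [14, Proposition 6.4].

Taking $V=J$ and $\Lambda=\mathbb S\subset\{r\le3\}$ gives (c2).

Since $a(t)\le1/(4L)$, Lemma 1 applies for all $t\ge0$ and yields
$$
J(x(t+1))\le J(x(t))+\tfrac12L^2a(t)c(t)^2. \tag{C.1}
$$

*Confinement to an annulus.* Let $v(t):=\|x(t)\|-1$. We show by induction that
$$
v(t)\ge\delta(t+1)^{-1/12},\qquad \|u(t)\|\le\frac{v(t)}{12(t+2)}. \tag{C.2}
$$
The first inequality holds at $t=0$. Suppose that it holds at $t$, so that $c(t)\le v(t)$. The gradient vanishes on the unit circle, and hence $\|\partial_xJ(y)\|\le L\,\big|\|y\|-1\big|$ for all $y$. The mean value theorem gives
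$$
\frac{|\nu^{(k)}(t)|}{c(t)}\le\sqrt2L\big(v(t)+\sqrt2c(t)\big)\le4Lv(t).
$$
Thus $\|u(t)\|\le6La(t)v(t)$, which is the second inequality at $t$. Bernoulli's inequality then gives
$$
v(t+1)\ge\Big(1-\frac1{12(t+2)}\Big)v(t)\ge\Big(\frac{t+1}{t+2}\Big)^{1/12}v(t),
$$
which proves the first inequality at $t+1$.

By (C.1),
$$
\sup_tJ(x(t))\le e^7\delta^4+\tfrac12L^2\sum_ta(t)c(t)^2=O(\delta^2).
$$
Fix $\delta$ so small that this bound is less than $e^{-7}$. Since $J\ge e^{-7}$ for $r\ge2$, all states lie in $1<r<2$, and all accumulation points lie in $1\le r<2$.

*The contradiction.* On the annulus $1<r<2$, put $\psi:=\theta+\ln v$. Then
$$
\ln J=4\psi+7\sin\psi-4\theta. \tag{C.3}
$$
In the coordinates $(v,\theta)$, we have $(v\partial_v-\partial_\theta)\ln J=4$, so the annulus contains no stationary point. Moreover, (C.1), (C.2), and $J\ge e^{-7}v^4$ give a constant $C$ such that
$$
\ln J(x(t+1))-\ln J(x(t))\le\frac{L^2a(t)c(t)^2}{2J(x(t))}\le C(t+1)^{-4/3}. \tag{C.4}
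$$

Suppose that $x(t)$ converges to a point of $\mathbb S$ on some sample path. That point lies on the unit circle. Hence $v(t)\to0$, and the angles $\theta(t)$ can be chosen to converge. By (C.2), $v(t+1)/v(t)\to1$. It follows that $\psi(t)\to-\infty$ with increments tending to zero.

Let $s_m$ and $t_m$ be the first times at which $\psi(t)\le3\pi/2-2\pi m$ and $\psi(t)\le\pi/2-2\pi m$, respectively. Then $s_m\le t_m$ and $s_m\to\infty$. Because the increments vanish,
$$
\psi(s_m)+2\pi m\to\frac{3\pi}2,\qquad \psi(t_m)+2\pi m\to\frac\pi2 .
$$
By (C.3),
$$
\ln J(x(t_m))-\ln J(x(s_m))\to14-4\pi>0 .
$$
By (C.4), the same difference is at most $C\sum_{t\ge s_m}(t+1)^{-4/3}$, which tends to zero. This is a contradiction. ∎
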